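# The Value of Reinsurance in a Regulated Regime-Switching Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how much reinsurance can be worth to an insurer that maximizes its long-run average reward in the regulated regime-switching model of Zeng and Li (2025), taken on the whole real line. That insurer is risk neutral, is never ruined, and pays more for cover than it charges. Let $m$ be the number of regimes and $M_a>0$ the smallest admissible retention. We assume that the interest rate is nonnegative and that the minimal dividend rate makes the surplus above the regulatory threshold mean-square stable in every regime. We prove that no reinsurance, investment and dividend strategy earns more than $C_mM_a^{-2(m-1)}$ times the reward of the passive strategy, which buys no cover, invests the most and pays out the least. The constant $C_m$ depends on $m$ alone. Conversely, we construct models in which reinsurance multiplies the best reward attainable without it by at least any prescribed factor below $M_a^{-2(m-1)}$. The exponent is therefore exact. In these models all regimes but one have identical coefficients, and reinsurance serves only to time the market.

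## 1. Introduction

Since de Finetti (1957), the control of an insurer's surplus has mostly been studied as a trade-off between profit and ruin. Reinsurance enters as protection. It lowers the ruin probability in Schmidli (2001), prolongs the dividend stream in Taksar and Zhou (1998), and reduces capital injections in Luo and Taksar (2012). In corporate finance, Froot, Scharfstein and Stein (1993) showed that a risk-neutral firm facing costly external finance may hedge in order to have funds when investment opportunities arise.

Regime switching makes such opportunities vary over time. Sotomayor and Cadenillas (2011) solved a discounted dividend problem with switching. Zou and Cadenillas (2014) compared the values with and without insurance for a risk-averse investor. Jin, Yang and Yin (2018) approximated long-run average dividends by controlled Markov chains. Zeng and Li (2025) added proportional reinsurance and a regulatory threshold, below which the insurer may neither invest nor pay dividends, and they computed strategies that buy reinsurance. Yet their objective is an expected income, and their model has no ruin, no capital injections and no charge on a deficit. This raises the question of what reinsurance achieves there, and how much.

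A second line of work suggests a mechanism. A martingale whose volatility is controlled between two positive bounds can be concentrated near a point at a known deadline far more than Brownian motion can. See McNamara (1985), Armstrong and Trokhimtchouk (2010), Gurel-Gurevich, Peres and Zeitouni (2014), and Armstrong and Zeitouni (2016). In those results the gain is a power of the ratio between the horizon and the squared size of the target. It is unbounded, and its exponent is in general not explicit.

This paper determines the largest possible gain from reinsurance, up to a factor depending only on the number $m$ of regimes. Under the stability condition in Assumption 2.1, it is $M_a^{-2(m-1)}$. The upper bound (Theorem 5.1) is uniform in the switching rates, claims, returns and loadings, and it also holds for every discount rate. The lower bound (Theorem 6.1) holds for any fixed ratio of the reinsurer's loading to the insurer's. In particular, the right to cede one percent of each claim can multiply the optimal reward by an arbitrarily large factor, given enough regimes.

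The lower bound adapts an idea of Gurel-Gurevich et al. (2014, Lemma 5), who slow a random walk near its target on successively smaller scales. The main work is the upper bound, which shows that a Markov environment offers only $m-1$ such opportunities, however its time scales are arranged. Its form recalls the entrywise perturbation bounds of O'Cinneide (1993) for finite chains. Here, however, the state space is continuous and the perturbation may depend on the whole past. To our knowledge, no bound of this kind was known for this model or for martingales controlled in a Markov environment.

Section 2 formulates the problem, and Section 3 treats the invariant measure and gives a first bound. Section 4 compares controlled and passive surpluses during one sojourn in a set of regimes. Sections 5 and 6 prove the upper and lower bounds. Section 7 contains a numerical example and further remarks.

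## 2. Formulation

Let $\alpha$ be an irreducible Markov chain on a set $\mathcal M$ of $m$ regimes, with generator $Q=(q_{ij})$ and stationary law $\pi$. Let $W_1,W_2$ be independent Brownian motions, independent of $\alpha$. In regime $i$, claims arrive at rate $\lambda_i>0$, and their size has first and second moments $e_1,e_2>0$. The loadings of the insurer and the reinsurer are $0<\rho<\beta$. Put
$$\mu_i=\rho\lambda_ie_1,\qquad \sigma_i^2=\lambda_ie_2,\qquad \bar\mu=\sum_i\pi_i\mu_i .$$
The risky asset has return $r_1(i)$ and volatility $\sigma_S(i)>0$. The interest rate satisfies $0\le r_2\le r_1(i)$.

A strategy $u=(a,s,l)$ consists of a retention, a risky proportion and a dividend rate. It is progressively measurable with respect to $(\alpha,W_1,W_2)$ and satisfies
$$a\in[M_a,1],\qquad s\in[0,M_s],\qquad l\in[M_l,1],\qquad s+l\le1,$$
where $M_a,M_l\in(0,1]$. Let $Y=X-K$ be the surplus in excess of the regulatory threshold $K$. With $R_i(s,l)=sr_1(i)+(1-s-l)r_2$, the reward rate of Zeng and Li (2025) is
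$$f(y,i,u)=\mu_i-\beta(1-a)\lambda_ie_1+R_i(s,l)\,y^+ ,$$
and their surplus equation is
$$dY=\big[f(Y,\alpha,u)-lY^+\big]dt+a\sigma_\alpha\,dW_1+s\sigma_S(\alpha)Y^+dW_2. \tag{2.1}$$
We do not truncate the state space. Fix any initial state and set
$$J(u)=\liminf_{t\to\infty}\frac1t\,\mathbb E\int_0^tf(Y,\alpha,u)\,dt',\qquad \bar\gamma=\sup_uJ(u),\qquad \bar\gamma_1=\sup_{u:\,a\equiv1}J(u).$$

The *passive strategy* is $u^\circ=(1,\bar s,M_l)$, where $\bar s=\min(M_s,1-M_l)$. Its value $\gamma^\circ=J(u^\circ)$ satisfies $\gamma^\circ\le\bar\gamma_1\le\bar\gamma$. Write
$$f^\circ(y,i)=f(y,i,u^\circ),\qquad \kappa_i=M_l-R_i(\bar s,M_l),\qquad \theta=M_a^{-2}.$$

**Assumption 2.1.** For every regime $i$, $\ \bar s^2\sigma_S^2(i)<2\kappa_i$.

This assumption is in force throughout. It makes the squared surplus a Lyapunov function, which is also the function used by Zeng and Li (2025, Section 3). It holds in their numerical example.

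## 3. Invariant measure

Given a strategy $u$, define the *dominating process* $\tilde Y$ by $\tilde Y_0=Y_0$ and
$$d\tilde Y=(\mu_\alpha-\kappa_\alpha\tilde Y^+)\,dt+a\sigma_\alpha\,dW_1+s\sigma_S(\alpha)\tilde Y^+dW_2, \tag{3.1}$$
with the same processes $a$ and $s$. For the passive strategy, $\tilde Y=Y$.

**Lemma 3.1.**

1. We have $Y\le\tilde Y$ and $f(Y,\alpha,u)\le f^\circ(\tilde Y,\alpha)$.
2. We have $\mathbb E|\tilde Y_t|=O(\sqrt t)$ and $\mathbb E\int_0^tf^\circ(\tilde Y,\alpha)\,dt'=M_l\,\mathbb E\int_0^t\tilde Y^+dt'+O(\sqrt t)$.
3. Let $s=\bar s$ and $l=M_l$, and let $a=a_\alpha(Y)$ be a Lipschitz feedback that equals one for all sufficiently negative $Y$. Then $(Y,\alpha)$ has a unique invariant law $\nu$, and $\nu((y^+)^2+y^-)<\infty$. The limit defining $J(u)$ exists and equals $M_l\,\nu(y^+)$.

*Proof.* We have $f\le f^\circ$ and $l\ge M_l$, and $f^\circ$ is nondecreasing in $y$. The one-dimensional comparison theorem gives (1).

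In both (2) and (3), the generator applied to $y^2$ is at most $C-c((y^+)^2+y^-)$ for some $c,C>0$. So the second moment at time $t$ is $O(t)$, and the time averages of $\mathbb E[(Y^+)^2+Y^-]$ are bounded. Taking expectations in (3.1) gives (2).

A nondegenerate diffusion with irreducible switching and such a Lyapunov function has a unique invariant law, to which its mean occupation measures converge (Yin and Zhu, 2010, Chapters 3 and 4). The moment bound makes $y^+$ uniformly integrable. Taking expectations in (2.1) gives (3). ∎

Let $h=M_l(\operatorname{diag}\kappa-Q)^{-1}\mathbf 1$. The number $h_i>0$ is the expected total dividend produced by one unit of capital placed above the threshold in regime $i$.

**Proposition 3.2.** $\ \bar\mu\min_ih_i\le\gamma^\circ\le\bar\gamma\le\bar\mu\max_ih_i$. In particular, the passive strategy is optimal if $\kappa_i$ does not depend on $i$.

*Proof.* Let $\mathsf L^0$ be the local time of $\tilde Y$ at zero, and let $A_t=\int_0^t\mu_\alpha1_{\{\tilde Y>0\}}dt'+\frac12\mathsf L^0_t$. Tanaka's formula for $\tilde Y^-$ gives $\mathbb EA_t=\bar\mu t+o(t)$. Applied to $h_\alpha\tilde Y^+$, it gives
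$$M_l\,\mathbb E\int_0^t\tilde Y^+dt'=\mathbb E\int_0^th_\alpha\,dA+o(t).$$
Since $A$ is nondecreasing, Lemma 3.1 yields the bounds. If $\kappa$ is constant, so is $h$. ∎

Thus capital crosses the threshold at mean rate at most $\bar\mu$, and a strategy can only influence the regime in which it crosses. The ratio $\max h/\min h$ can be arbitrarily large, so a uniform bound needs a finer argument.

## 4. Comparison during one sojourn

### 4.1. Rescaling

Fix a discount rate $\varepsilon>0$, and kill $\alpha$ at an independent exponential time of rate $\varepsilon$. Then measure time by the clock $\int\sigma_\alpha^2\,dt$. The chain now has jump rates $\hat q_{ij}=q_{ij}/\sigma_i^2$ and a finite lifetime. The dominating process, written $Y$ in this section and the next, solves
$$dY=(b-k_\alpha Y^+)\,dt+a\,dW_1+\varsigma Y^+dW_2,\qquad M_a\le a\le1,\quad \varsigma^2\le2k_\alpha, \tag{4.1}$$
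where $b=\rho e_1/e_2$ and $k_i=\kappa_i/\sigma_i^2$.

A *control* is any progressively measurable pair $(a,\varsigma)$ obeying these bounds. The passive control has $a=1$ and $\varsigma$ a function of $\alpha$. We write $\mathbb E^\alpha$ and $\mathbb P^\alpha$ for conditioning on the whole path of $\alpha$, under which $(W_1,W_2)$ remains a Brownian motion. The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $m$. From here to the end of Section 5, the letter $s$ denotes time.

### 4.2. The regime chain

Fix a nonempty set $D\subset\mathcal M$, and let $\zeta$ be the time at which $\alpha$ leaves $D$ or is killed. Put $\Lambda_t=\int_0^tk_\alpha\,ds$. For $p\ge0$ and $i,j\in D$, define
$$G_p(i,j)=\mathbb E_i\int_0^\zeta e^{-p\Lambda_t}1_{\{\alpha_t=j\}}\,dt .$$
Choose $n\in D$ to maximize $G_0(n,n)$, and call it the *dominant regime* of $D$. Set
$$T=G_0(n,n),\quad \tau=G_1(n,n),\quad L=\sqrt T+bT,\quad \ell=\sqrt\tau+b\tau,\quad F=\min(T,\sqrt\tau L).$$
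Since $\tau\le T$, we have $\ell T\ge L\tau$. Also $\ell\sqrt\tau\ge\tau$. Hence
$$\ell\le L,\qquad \tau\le F,\qquad L\tau\le\ell F. \tag{4.2}$$

Let $P_i$ be the probability of visiting $n$ before $\zeta$, starting from $i$. Let $\chi\le\zeta$ be the time of the last exit from $n$, with $\chi=0$ if there is no visit. At every stopping time $S$,
$$\mathbb P(S<\chi\mid\mathcal F_S)=P_{\alpha_S}1_{\{S<\zeta\}}. \tag{4.3}$$
For a function $\phi_t$ of time and of the regime path, put
$$\eta_i(\phi)=\mathbb E_i\int_0^\zeta\phi_t\,1_{\{\alpha_t=n\}}\,dt .$$
The measure $\eta_i$ has total mass $TP_i$. Finally, let $\epsilon_0=10^{-5}$ and $\delta=\epsilon_0\tau/4$.

**Lemma 4.1.** For $i\in D$ and $p>0$:

1. $\mathbb E_i(\sqrt\chi+b\chi)\le mLP_i$.
2. $\eta_i\{t\le4mT,\ \Lambda_t\le\epsilon_0/p\}\gtrsim G_p(i,n)$.
3. $\eta_i\{\delta\le t\le4mT,\ \Lambda_t-\Lambda_{t-\delta}\le\epsilon_0\}\ge TP_i/4$.

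*Proof.* The strong Markov property at the first visit to $j$ gives $G_p(i,j)G_p(j,n)\le G_p(j,j)G_p(i,n)$. Moreover, $G_p(j,j)\le T$ and $pk_jG_p(j,j)\le1$. Hence, for $p\ge0$,
$$
\begin{aligned}
\eta_i(te^{-p\Lambda})&=\sum_jG_p(i,j)G_p(j,n)\le mT\,G_p(i,n),\\
\eta_i(p\Lambda e^{-p\Lambda})&=\sum_jpk_jG_p(i,j)G_p(j,n)\le m\,G_p(i,n).
\end{aligned}\tag{4.4}
$$

(1) By (4.3) and the first line with $p=0$, we have $\mathbb E_i\chi=\sum_jG_0(i,j)P_j\le mTP_i$. Now apply the Cauchy–Schwarz inequality on $\{\chi>0\}$, which has probability $P_i$.

(2) The second line of (4.4) says that $p^mG_p(i,n)$ is nondecreasing in $p$. Let $p'=4mp/\epsilon_0$. By (4.4) and Markov's inequality, the measure $e^{-p'\Lambda}\eta_i$ gives at least half of its mass to $\{t\le4mT,\ p'\Lambda_t\le4m\}$. Its total mass is $G_{p'}(i,n)\ge(\epsilon_0/4m)^mG_p(i,n)$.

(3) Let $t(w)$ be the time at which the occupation of $n$ exceeds $w$. If this does not happen before $\zeta$, set $t(w)=\Lambda_{t(w)}=\infty$. The function $w\mapsto\mathbb E_ne^{-\Lambda_{t(w)}}$ is multiplicative and has integral $\tau$, so it equals $e^{-w/\tau}$. Therefore
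$$\mathbb P_n(\Lambda_{t(\delta)}>\epsilon_0)\le\frac{1-e^{-\epsilon_0/4}}{1-e^{-\epsilon_0}}\le\frac12 .$$
Apply this at each time $t(w)$, use $t(w+\delta)-t(w)\ge\delta$, and integrate over $w$. This gives $\eta_i\{t\ge\delta,\ \Lambda_t-\Lambda_{t-\delta}\le\epsilon_0\}\ge TP_i/2$. By (4.4), $\eta_i\{t>4mT\}\le TP_i/4$. ∎

### 4.3. The surplus near the threshold

Let $\mathcal C$ be the cone of nonnegative, nondecreasing, right-continuous functions on $\mathbb R$ that are concave on $[0,\infty)$. Every member of $\mathcal C$ is a nonnegative mixture of the constant $1$ and of the *basic functions* in the following table. To each basic function we attach four numbers.

| $g(y)$ | $z_g$ | $c_g$ | $r_g$ | $w_g$ |
|---|---|---|---|---|
| $1_{[z,\infty)}(y)$, $z\le0$ | $z$ | $\min(T,-zL)+F$ | $L$ | $1/L$ |
| $y^+\wedge r$, $0<r\le\infty$ | $0$ | $(r\wedge\ell)F$ | $r\vee L$ | $1\wedge(r/L)$ |

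Put $\theta_g=1$ if $g=y^+$, and $\theta_g=\theta$ otherwise. In every case $g$ vanishes below $z_g$. Also, using (4.2) for the last inequality,
$$g(y)\ge w_g(y^+\wedge r_g)\ \text{ with equality for }y\ge L,\qquad w_gL\tau\le c_g. \tag{4.5}$$

For a control $u$, let
$$U^ug(y,i)=\mathbb E^u_{y,i}\int_0^\zeta g(Y_t)1_{\{\alpha_t=n\}}\,dt .$$
Write $U^\circ g$ for the passive control. Conditionally on the past at a stopping time, the continuation of a control is again a control. So bounds that hold for all controls may be applied at stopping times.

**Lemma 4.2.** Let $g$ be basic and $i\in D$.

1. For $y\le L$ and every control, $U^ug(y,i)\lesssim\theta_gc_gP_i$.
2. For $y\ge z_g$, $\ U^\circ g(y,i)\gtrsim c_gP_i$.

*Proof.* (1) Let $I_t=\int_0^ta\,dW_1$ and $I_t^*=\max_{s\le t}|I_s|$, so that $\mathbb E^\alpha I^*_t\le2\sqrt t$. Below zero we have $dY=b\,dt+dI$. Considering the last visit to the level $x\wedge0$ gives
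$$(Y_t-x)^-\le(y-x)^-+x^++2I_t^* .$$
The drift is at most $b$. Tanaka's formula therefore bounds the local time at $x$:
$$\tfrac12\,\mathbb E^\alpha\mathsf L_t^x\le x^++4\sqrt t+bt .$$
Take $t=\chi$ on $\{\chi>0\}$ and use Lemma 4.1(1). This gives $\mathbb E\,\mathsf L^x_\chi\lesssim LP_i$ for $x\le L$. It also gives $\mathbb EA_\chi\lesssim LP_i$, where $A_t=b\int_0^t1_{\{Y>0\}}ds+\frac12\mathsf L^0_t$.

Since $d\langle Y\rangle\ge M_a^2\,dt$, the occupation formula yields
$$U^u1_{[x_1,x_2]}(y,i)\lesssim\theta(x_2-x_1)LP_i\qquad(x_1\le x_2\le L). \tag{4.6}$$
Next apply the Itô–Tanaka formula to $G_1(\alpha_t,n)Y_t^+$ up to time $\zeta$. Using $G_1(j,n)\le\tau P_j$ and (4.3), we get
$$U^u(y^+)(y,i)\le y^+G_1(i,n)+\mathbb E\int_0^\zeta G_1(\alpha_t,n)\,dA_t\le\tau\big(y^+P_i+\mathbb EA_\chi\big)\lesssim L\tau P_i. \tag{4.7}$$
By (4.2), this settles the case $g=y^+$.

For $g=1_{[z,\infty)}$, use $g\le1_{[z,\sqrt\tau]}+y^+/\sqrt\tau$. Then (4.6) and (4.7) give the bound $\theta(|z|+\sqrt\tau)LP_i$, up to a constant. Combine it with the trivial bound $TP_i$. For $g=y^+\wedge r$, use $g\le y^+$ and $g\le r1_{[0,\infty)}$.

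(2) Let $B_t=bt+W_1(t)$ and $y\ge-r$ with $r>0$. If $Y_t<0$, then $Y_t$ equals either $y+B_t$ or $B_t-B_s$, where $s$ is the last zero of $Y$. Hence $Y_t\ge-r$ whenever $B_t\ge0$ and $B_t-\max_{s\le t}B_s\ge-r$.

Reverse time and apply Harris's inequality to these two increasing events. With $Z$ standard normal,
$$\mathbb P^\alpha(Y_t\ge-r)\ge\tfrac12\,\mathbb P\Big(\min_{s\le t}B_s\ge-r\Big)\ge\tfrac12\max\Big(\mathbb P(|Z|\le r/\sqrt t),\ 1-e^{-2br}\Big).$$
Consequently,
$$\mathbb P^\alpha(Y_t\ge-r)\gtrsim\min(1,rL/T)\qquad(t\le4mT). \tag{4.8}$$
By Lemma 4.1(3), $U^\circ1_{[z,\infty)}(y,i)\gtrsim\min(T,|z|L)P_i$ for $y\ge z$. This proves (2) for indicators with $|z|\ge\sqrt\delta$.

Now consider a time window of length $\delta$ over which $\Lambda$ increases by at most $\epsilon_0$. Relabel it $[0,\delta]$, start from $-\sqrt\delta$, and put $\ell_0=\sqrt\delta+b\delta$. Since $\varsigma^2\le2k_\alpha$, Itô's formula shows that $V=\sup_{s\le\delta}\mathbb E^\alpha(Y_s^+)^2$ satisfies $V\le2b\delta\sqrt V+\delta$. So $\sqrt V\le2\ell_0$, and (4.1) gives
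$$\mathbb E^\alpha\big|Y_\delta-(B_\delta-\sqrt\delta)\big|\le2\ell_0\big(\epsilon_0+\sqrt{2\epsilon_0}\big)<0.01\,\ell_0 .$$
On the other hand, $\mathbb P(B_\delta-\sqrt\delta\ge\ell_0)=\mathbb P(Z\ge2)>0.02$. Thus $\mathbb E^\alpha(Y_\delta^+\wedge\ell)\ge0.01\,\ell_0\gtrsim\ell$. By comparison, the same holds from any higher starting point.

Combine this with (4.8) at time $t-\delta$, for $r=\sqrt\delta$, and with Lemma 4.1(3). The result is
$$U^\circ(y^+\wedge\ell)(y,i)\gtrsim\ell FP_i\qquad(y\ge-\sqrt\delta).$$
The remaining cases follow from $1_{[z,\infty)}\ge(y^+\wedge\ell)/\ell$ and $y^+\wedge r\ge\frac{r\wedge\ell}{\ell}(y^+\wedge\ell)$. ∎

### 4.4. Arbitrary initial surplus

**Theorem 4.3.** For every basic $g$ and every $i\in D$ there is $\hat g_i\in\mathcal C$ such that, for all $y\in\mathbb R$ and all controls,
$$U^ug(y,i)\lesssim\theta_g\,\hat g_i(y),\qquad \hat g_i(y)\lesssim U^\circ g(y,i).$$

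*Proof.* Let $S=\inf\{t:Y_t\ge z_g\}$, and define
$$\hat g_i=c_gH+w_g\Psi,\qquad H(y)=\mathbb P^\circ_{y,i}(S<\chi),\qquad \Psi(y)=\eta_i\big((y^+e^{-\Lambda})\wedge r_g\big).$$
The function $H$ is continuous and nondecreasing, and it equals $P_i$ on $[z_g,\infty)$. Also $\Psi\in\mathcal C$ and $\Psi(y)\le y^+\tau P_i$. Hence $\hat g_i\in\mathcal C$.

*Case 1: $z_g\le y\le L$.* By (4.5), $c_gP_i\le\hat g_i(y)\le2c_gP_i$. So Lemma 4.2 applies.

*Case 2: $y<z_g$.* Here $\Psi(y)=0$. Lemma 4.2 at time $S$, together with (4.3), gives
$$U^ug\lesssim\theta_gc_g\,\mathbb P^u(S<\chi),\qquad U^\circ g\gtrsim c_gH .$$
It remains to check that $\mathbb P^u(S<\chi)\le2H(y)$. Condition on $\alpha$, with $\chi=t>0$, and put $d=z_g-y-bt$. The passive probability is at least $\mathbb P(W_1(t)>d)$, which is at least $1/2$ if $d\le0$. If $d>0$, the controlled probability is at most $\mathbb P^\alpha(\max_{s\le t}I_s\ge d)$. Since $\langle I\rangle_t\le t$, a time change and the reflection principle bound this by $2\,\mathbb P(W_1(t)>d)$.

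*Case 3: $y>L$, upper bound.* Let $S'$ be the hitting time of $L$. By Lemma 4.2(1) and (4.3), the contribution after $S'$ is $\lesssim\theta_gc_gP_i$. Before $S'$ we have $g(Y)=w_g(Y\wedge r_g)$. Stopping $e^{\Lambda}Y$ at $S'$ gives
$$\mathbb E^\alpha[Y_t;\,t<S']\le ye^{-\Lambda_t}+b\int_0^te^{\Lambda_s-\Lambda_t}ds .$$
By Jensen's inequality, the contribution before $S'$ is at most
$$w_g\Psi(y)+w_gb\sum_jG_0(i,j)G_1(j,n)\le w_g\Psi(y)+w_g\tau\,b\,\mathbb E_i\chi\le w_g\Psi(y)+mc_gP_i .$$

*Case 3, lower bound.* By Lemma 4.2(2), it suffices to show $w_g\Psi(y)\lesssim U^\circ g(y,i)$. Let
$$\xi=y\wedge r_g\ge L,\qquad x=\log(y/\xi),\qquad p=1/(1+x).$$
Then $(ye^{-\Lambda})\wedge r_g=\xi e^{-(\Lambda-x)^+}\le e\,\xi e^{-p\Lambda}$. Hence
$$\Psi(y)\le e\,\xi\,G_p(i,n). \tag{4.9}$$

Fix a regime path and a time $t\le4mT$ with $\Lambda_t\le\epsilon_0/p$. Until it reaches zero, the passive surplus is
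$$Y_s=\mathcal E_s\Big(y+b\int_0^s\mathcal E^{-1}ds'+\Xi_s\Big),$$
where
$$\mathcal E_s=\exp\Big(-\Lambda_s-\tfrac12\int_0^s\varsigma^2ds'+\int_0^s\varsigma\,dW_2\Big),\qquad \Xi_s=\int_0^s\mathcal E^{-1}dW_1 .$$
We have $\int_0^t\varsigma^2ds\le2\epsilon_0/p$. By Doob's inequality, $\max_{s\le t}|\int_0^s\varsigma\,dW_2|\le1/(2p)$ with probability at least $1-8\epsilon_0$. On this event,
$$\min_{s\le t}\mathcal E_s\ge e^{-1/p}=\xi/(ey).$$
Given such a path of $W_2$, the process $\Xi$ is a Gaussian martingale. Its variance at time $t$ is at most $4mTe^2y^2/\xi^2\le4me^2y^2$. So with probability $\gtrsim1$ it stays above $-y/2$ on $[0,t]$. In that case $Y$ stays positive and $Y_t\ge\xi/(2e)$.

By (4.5), $\mathbb E^\alpha g(Y_t)\gtrsim w_g\xi$. Lemma 4.1(2) now gives $U^\circ g(y,i)\gtrsim w_g\xi\,G_p(i,n)$, and (4.9) completes the proof. ∎

## 5. Upper bound for the optimal value

**Theorem 5.1.** Under Assumption 2.1, there is a constant $C_m$, depending only on $m$, with the following property. For every initial state, every strategy $u$ and every $\varepsilon>0$, in the original time scale,
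$$\mathbb E^u\int_0^\infty e^{-\varepsilon t}f\,dt\le C_mM_a^{-2(m-1)}\ \mathbb E^\circ\int_0^\infty e^{-\varepsilon t}f^\circ\,dt. \tag{5.1}$$
Moreover,
$$\bar\gamma\le C_mM_a^{-2(m-1)}\,\gamma^\circ .$$

*Proof.* We work with the killed and rescaled system (4.1), started at $(y_0,i_0)$. Let $\omega^u_j(g)$ be the expectation of $\int g(Y_t)1_{\{\alpha_t=j\}}dt$ over the whole lifetime.

Order the regimes as follows. Put $D_1=\mathcal M$, let $n_d$ be the dominant regime of $D_d$, and put $D_{d+1}=D_d\setminus\{n_d\}$. We claim that for $d=1,\dots,m$,
$$\omega^u_{n_d}(g)\lesssim\theta^d\,\omega^\circ_{n_d}(g)\quad(g\in\mathcal C),\qquad \omega^u_{n_d}(y^+)\lesssim\theta^{d-1}\omega^\circ_{n_d}(y^+). \tag{5.2}$$
Since $\omega_j^u(1)$ does not depend on $u$, it suffices to treat basic $g$.

Split the time spent in $n_d$ according to the sojourns of $\alpha$ in $D=D_d$. Each sojourn begins either at time zero or with a jump from some $j\notin D$ to some $i\in D$. Define
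$$\Sigma^u=1_{\{i_0\in D\}}\,\hat g_{i_0}(y_0)+\sum_{j\notin D}\sum_{i\in D}\hat q_{ji}\,\omega_j^u(\hat g_i).$$
Apply Theorem 4.3 at the start of each sojourn, and use the compensation formula for the jumps of $\alpha$. This gives
$$\omega^u_{n_d}(g)\lesssim\theta_g\Sigma^u,\qquad \Sigma^\circ\lesssim\omega^\circ_{n_d}(g).$$
For $d=1$ the double sum is empty, so $\Sigma^u=\Sigma^\circ$. For $d>1$, each $j\notin D$ is one of $n_1,\dots,n_{d-1}$, and $\hat g_i\in\mathcal C$. The induction hypothesis then gives $\Sigma^u\lesssim\theta^{d-1}\Sigma^\circ$. This proves (5.2).

In the original time scale, $\omega_j^u(y^+)=\sigma_j^2\,\mathbb E\int_0^\infty e^{-\varepsilon t}\tilde Y_t^+1_{\{\alpha_t=j\}}dt$. By Lemma 3.1(1), $f\le\mu_\alpha+R_\alpha(\bar s,M_l)\tilde Y^+$, and both coefficients are nonnegative. So (5.1) follows from the second inequality in (5.2).

Finally, multiply (5.1) by $\varepsilon$ and let $\varepsilon\to0$. Since $f$ is bounded below, the lower limit of the left side is at least $J(u)$. By Lemma 3.1(3), the passive Abel means converge to $\gamma^\circ$. ∎

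## 6. Sharpness

We now let the economy run through $m-1$ ordinary regimes of rapidly decreasing mean duration, followed by a short boom. In each ordinary regime the insurer reinsures when it is close to the threshold. This multiplies the density of the surplus there by $\theta$, and each regime works inside the zone prepared by the previous one.

**Theorem 6.1.** Fix $m\ge2$, $M_a\in(0,1]$, the claim moments, and the ratio $\beta/\rho>1$. Fix also $M_s$, $M_l$ and returns $r_*\ge r_2\ge0$ such that $\bar s>0$ and
$$\kappa_*:=M_l-\bar sr_*-(1-\bar s-M_l)r_2>0 .$$
For every $c<M_a^{-2(m-1)}$ there is an $m$-regime model with these data, satisfying Assumption 2.1, in which $\bar\gamma\ge c\,\bar\gamma_1$. In this model $\lambda$ and $\sigma_S$ are constant, and $r_1=r_*$ in all regimes but one. The gain is achieved by a Lipschitz feedback retention, with $s=\bar s$ and $l=M_l$.

*Proof.* **Step 1: the model.** Let $n=m-1$, and let the regimes follow the cycle $0\to1\to\dots\to n\to0$. Take parameters $N,k\ge2$ and put
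$$\varpi_j=N^{2j},\qquad q_j=\varpi_j^2/2,\qquad b=k^{-2},\qquad \varsigma=k^{-4}.$$
Choose
$$\sigma^2=\lambda e_2=\kappa_*/k,\qquad \rho=be_2/e_1,\qquad \sigma_S=\varsigma\sigma/\bar s,\qquad r_1(n)=r_*+\kappa_*(1-k^{-2})/\bar s,$$
and let regime $j$ be left at rate $\sigma^2q_j$.

Multiply time by the constant $\sigma^2$, which does not change time averages of $Y^+$. The switching rates become $q_j$. The coefficients in (4.1) become $k_j=k$ for $j<n$ and $k_n=1/k$. Assumption 2.1 holds, and $\pi_j$ is proportional to $N^{-4j}$.

Let $\underline a\in\{M_a,1\}$, $\Theta=\underline a^{-2}$ and $d_j=N^{-2j-1}$. For $j<n$, choose a Lipschitz retention $a_j(y)\in[\underline a,1]$ that equals $\underline a$ for $y\ge-d_j$ and equals $1$ for $y\le-2d_j$. Let $a_n=1$. The choice $\underline a=1$ gives the passive strategy. The premium drift is
$$b_j(y)=b\big[1-(\beta/\rho)(1-a_j(y))\big].$$
It is at most $b$, is $O(b)$, and equals $b$ for $y\le-1$.

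Let $\nu_j$ be the invariant law of $Y$ given $\alpha=j$. By Lemma 3.1(3), $J=M_l\sum_j\pi_j\nu_j(y^+)$. Since $\pi_jq_j$ is constant, invariance reads
$$\nu_j\Big(\tfrac12\big(a_j^2+\varsigma^2(y^+)^2\big)\psi''+(b_j-k_jy^+)\psi'\Big)=q_j\big(\nu_j(\psi)-\nu_{j-1}(\psi)\big) \tag{6.1}$$
for $\psi\in C^2$ with bounded first and second derivatives. Indices are taken modulo $m$.

**Step 2: $k\to\infty$ with $N$ fixed.** Multiply (6.1) by $\pi_j$ and sum over $j$, so that the right side cancels. The choice $\psi=y$ gives $\sum_j\pi_jk_j\nu_j(y^+)\le b$. The choice $\psi'(y)=-\int_y^\infty\varphi$, with $\varphi\in C_c$, shows that the $\nu_j$ have densities $p_j$ satisfying
$$\tfrac12\sum_j\pi_j\big(a_j^2+\varsigma^2(x^+)^2\big)p_j(x)=\sum_j\pi_j\,\nu_j\big((b_j-k_jy^+)1_{\{y<x\}}\big)\le b. \tag{6.2}$$
Thus $p_j=O(b)$. Also $\nu_n(y^+)=O(1/k)$, and $\nu_j(y^+)=O(b/k)$ for $j<n$. It follows that $\nu_j[x,\infty)\to0$ for all $j$ and $x$, and that $\nu_j[0,\infty)=O(b/\sqrt k)$ for $j<n$.

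Pass to any subsequence along which $p_j/(2b)$ converges weak-\* in $L^\infty(\mathbb R)$. Call the limit $\bar p_j$, and put $\phi_j=a_j^2\bar p_j$. For $j<n$, the function $\bar p_j$ vanishes on $(0,\infty)$. By (6.2),
$$\sum_j\pi_j\phi_j=1\quad\text{on }(-\infty,0). \tag{6.3}$$

Let $\Gamma_j(x)=\frac12\varpi_je^{-\varpi_j|x|}$. For $1\le j<n$, use in (6.1) functions $\psi$ that vanish near $-\infty$ and are constant on $[0,\infty)$. Divide by $2b$ and pass to the limit. This gives
$$\phi_j''=\varpi_j^2(\bar p_j-\bar p_{j-1})\ \text{ on }(-\infty,0),\qquad \phi_j'(0-)=0 .$$
Extend these bounded functions evenly from the negative half-line. Then
$$\phi_j=\Gamma_j*\big(\bar p_{j-1}-(\bar p_j-\phi_j)\big),\qquad1\le j<n. \tag{6.4}$$
For $j=n$, compactly supported test functions give $\phi_n=\bar p_n=\Gamma_n*(\bar p_{n-1}1_{(-\infty,0)})$.

Finally, take $j=n$ and $\psi=y^++e^{-\varpi_n|y|}/(2\varpi_n)$ in (6.1). This function satisfies $\frac12\psi''=q_n(\psi-y^+)$ and $0\le\psi'\le1$, and $\nu_n(\psi')\to0$. Hence
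$$\big(1+O(1/k)\big)\,\nu_n(y^+)=\nu_{n-1}(\psi)+o(b).$$
The regimes $j<n$ contribute only $o(b)$ to $J$. Along the subsequence we therefore have
$$\frac Jb\ \longrightarrow\ \frac{M_l\pi_n}{\varpi_n^2}\int_{-\infty}^0\varpi_ne^{\varpi_nx}\,\bar p_{n-1}(x)\,dx. \tag{6.5}$$

**Step 3: $N\to\infty$.** The error terms in this step are uniform over the subsequential limits of Step 2. We have $\phi_j\le\bar p_j\le\Theta\phi_j$ and $\phi_0\le1/\pi_0$. For $j\ge1$, the convolution formulas give $\sup\phi_j\le\sup\bar p_{j-1}$. So all these functions are bounded independently of $N$. Since $\pi_0\to1$, (6.3) gives $\phi_0=1+o(1)$ uniformly on $(-\infty,0)$.

Suppose that $\phi_{j-1}=\Theta^{j-1}+o(1)$ on $[-d_{j-1},0)$. Then $\bar p_{j-1}=\Theta^j+o(1)$ there. We have $\varpi_jd_{j-1}=N$ and $\varpi_jd_j=1/N$, and $\bar p_j-\phi_j$ vanishes for $|x|>2d_j$. So for $j<n$, (6.4) gives $\phi_j=\Theta^j+o(1)$ on $[-d_j,0)$.

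By induction, $\bar p_{n-1}=\Theta^n+o(1)$ on $[-d_{n-1},0)$. The integral in (6.5) is therefore $\Theta^{m-1}+o(1)$. Compare the two choices of $\underline a$. For $N$ large and then $k$ large, the ratio $J/\gamma^\circ$ for $\underline a=M_a$ is arbitrarily close to $\theta^{m-1}$. Moreover, $\gamma^\circ/b$ stays bounded away from zero as $k\to\infty$.

**Step 4: strategies without reinsurance.** Let $\tilde Y$ be the dominating process of any strategy with $a\equiv1$, and let $Y^\circ$ be the passive surplus. Put $\Delta=\tilde Y^+-(Y^\circ)^+$. Write $\operatorname{av}$ for the upper limit of expected time averages.

For either process, the drift of $(y^+)^2$ is at most $1+2by^+-(y^+)^2/k$. So $\operatorname{av}(y^+)^2\le6k$. The drift of $(\tilde Y-Y^\circ)^2$ is at most
$$-\frac2k\Delta^2+\varsigma^2\big[(\tilde Y^+)^2+((Y^\circ)^+)^2\big].$$
Hence $\operatorname{av}\Delta^2\le6k^2\varsigma^2$, and $\operatorname{av}|\Delta|\le3k^{-3}=o(b)$. By Lemma 3.1, $\bar\gamma_1\le\gamma^\circ+o(b)$. Together with Step 3, this proves the theorem. ∎

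**Corollary 6.2.** For all $m\ge1$ and $M_a\in(0,1]$,
$$M_a^{-2(m-1)}\le\sup\frac{\bar\gamma}{\bar\gamma_1}\le\sup\frac{\bar\gamma}{\gamma^\circ}\le C_mM_a^{-2(m-1)},$$
where the suprema run over all $m$-regime models of Section 2 with minimal retention $M_a$ that satisfy Assumption 2.1.

*Proof.* For $m=1$, both ratios equal one by Proposition 3.2. For $m\ge2$, combine Theorems 5.1 and 6.1. ∎

## 7. Numerical example and further remarks

### 7.1. Numerical example

The two-regime parameters of Zeng and Li (2025, Table 1) give
$$\bar\mu=0.027,\qquad \kappa=(0.02524,\ 0.03424),\qquad \bar s^2\sigma_S^2=(0.0036,\ 0.0144).$$
So Assumption 2.1 holds. Solving the linear system for $h$ gives $h\approx(2.2397,\ 2.1303)$. By Proposition 3.2,
$$0.0575\le\gamma^\circ\le\bar\gamma\le0.0605,\qquad \bar\gamma/\gamma^\circ<1.052 .$$
Here the two regimes value capital almost equally, and active management can add at most $5.2\%$. The figure $0.28$ that Zeng and Li report for a truncated grid lies outside this interval, so it is not an accurate value for the untruncated problem.

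### 7.2. Further remarks

In Theorem 6.1 the $m-1$ ordinary regimes have identical coefficients. They differ only in what they reveal about the time remaining until the boom. The model can thus be read as an economy with two states, in which the ordinary state passes through observable stages. For any fixed $M_a<1$, the gain from reinsurance is unbounded over such economies. Theorem 5.1 shows that this requires the number of stages to grow.

The extremal models have small loadings and widely separated time scales. They establish the worst case and are not meant as calibrations. The upper bound uses Assumption 2.1, and it uses the fact that premium income and claim variance are both proportional to the claim intensity. We have not optimized $C_m$. Its best value, and the size of the gain without these two hypotheses, remain open.
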